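\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{.94\textwidth}#1\end{minipage}}\end{center}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Limits of Convex and Greedy Neighborhood Selection\\ in Ill-Conditioned Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attractive and walk-summable Gaussian Graphical Models (GGMs) can be learned from logarithmically many samples, however badly conditioned they are. Kelner, Koehler, Meka and Moitra proved this by combining greedy selection with $\ell_1$ regression. For walk-summable models with $n$ nodes, degree $d$ and edge strength $\kappa$, they obtain the slow regression rate $\sqrt{d\log(n)/m}$ from $m$ samples, and they recover the graph from $O(d\kappa^{-4}\log n)$ samples.

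We determine how far such methods can go. Our lower bounds allow polynomially many greedy rounds followed by least squares with an arbitrary symmetric convex penalty. For this class the slow rate is optimal, and the sample complexity of finding a neighborhood is $\Theta(\kappa^{-4}\log n)$. We also give an attractive tree on which every permutation-invariant convex penalty needs $\Omega(n)$ samples if the variables are standardized by their true variances. If they are standardized by their sample variances, the Lasso alone learns every walk-summable model at the rates above, with no greedy step, and it learns this tree from $O(\log n)$ samples.
\end{abstract}

\section{Introduction}
\subsection{Background}

Let $X\sim N(0,\Sigma)$ be a Gaussian vector in $\R^n$ with precision matrix $\Theta=\Sigma^{-1}$. Its graph joins $k$ and $l$ when $\Theta_{kl}\neq0$. We write $d$ for the maximum degree, and call the model \emph{$\kappa$-nondegenerate} if
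\[ |\Theta_{kl}|\ge\kappa\sqrt{\Theta_{kk}\Theta_{ll}} \]
on every edge. A standard way to learn the graph from $m$ samples is \emph{neighborhood selection}. One regresses each variable on the others, by the Lasso \cite{mb} or by a greedy method \cite{jjr}, and keeps the large coefficients.

The class of all such models requires $\Omega(\kappa^{-2}\log n)$ samples \cite{wwr}, and exhaustive search succeeds with $O(d\kappa^{-2}\log n)$ \cite{mvl}. Neither bound involves the condition number of $\Sigma$, while the classical guarantees for efficient methods do. Kelner, Koehler, Meka and Moitra \cite{kkmm} removed that dependence for two classes. A model is \emph{attractive} if the off-diagonal entries of $\Theta$ are nonpositive. It is \emph{walk-summable} \cite{mjw} if the matrix $\overline\Theta$, obtained by replacing each off-diagonal entry with $-|\Theta_{kl}|$, is positive definite.

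For walk-summable models they prove three bounds. \textsc{WS-Regression}, which makes one greedy step and then solves an $\ell_1$-constrained regression, predicts a node of conditional variance $\sigma^2$ with excess risk $O(\sigma^2\sqrt{d\log(n)/m})$. \textsc{HybridMB}, which is built on it, finds the graph from $O(d\kappa^{-4}\log n)$ samples. \textsc{GreedyAndPrune} does so from $O(d^2\kappa^{-6}\log n)$. They also argue, from experiments, that $\ell_1$ regularization without a greedy step fails even on attractive models.

All three bounds are worse than those of exhaustive search, whose excess risk is $O(\sigma^2d\log(n)/m)$. So we ask:

How much of this gap can be closed by a sharper analysis, more greedy steps, or a better convex penalty? And is the greedy step needed at all?

\subsection{Our Results}

We answer both questions, with lower bounds for whole families of algorithms and upper bounds that match them.

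\subsubsection*{Attractive GGMs}

Our first lower bound confirms the failure of pure regularization in a strong form.

\begin{theorem}[Informal version of Theorem~\ref{thm:tree}]
There is an attractive, $\frac14$-nondegenerate GGM with unit variances, on a tree of degree three, on which least squares with any permutation-invariant convex penalty needs $\Omega(n)$ samples. With fewer, some edge is ranked no higher than $\Omega(n)$ non-edges from both of its ends.
\end{theorem}

This covers the Lasso, the elastic net, SLOPE and nonnegative least squares. The penalty may even be chosen after seeing the data. Yet the obstruction disappears if each variable is divided by its \emph{sample} standard deviation.

\begin{theorem}[Informal version of Theorem~\ref{thm:lasso}]
On every walk-summable GGM, a fixed multiple of a Lasso solution on empirically standardized variables has excess risk $O(\sigma^2\sqrt{d\log(n)/m})$. Thresholding these solutions recovers a $\kappa$-nondegenerate graph from $O(d\kappa^{-4}\log n)$ samples.
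\end{theorem}

So the guarantees of \textsc{WS-Regression} and \textsc{HybridMB} do not need the greedy step. The reason is that, up to rescaling its solution, the Lasso with unit-norm columns penalizes $|w|_1^2-\|\X w\|^2$. In a walk-summable model the two terms can be arbitrarily larger than $\sigma^2$, but their difference is $O(d\sigma^2)$. This cancellation survives sampling noise when the column norms are exactly equal.

\subsubsection*{Walk-Summable GGMs}

Our main lower bounds concern \emph{hybrid procedures}, defined in Section~\ref{sec:hidden}. Such a procedure may ask, polynomially many times, for the variables most correlated with a vector of its choice. It then solves a least squares problem with any convex penalty that is invariant under permutations and sign changes. It may threshold, rescale or refit the result.

\begin{theorem}[Informal version of Theorem~\ref{thm:slow}]
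On some walk-summable GGM of degree $d$, every hybrid procedure has excess risk $\Omega(\sigma^2\sqrt{d\log(n)/m})$.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:structure}]
On $\kappa$-nondegenerate walk-summable GGMs of degree at most three, hybrid procedures need $\Omega(\kappa^{-4}\log n)$ samples to find a neighborhood. They need $\Omega(\kappa^{-3}\log n)$ samples to find each edge from at least one of its ends.
\end{theorem}

These bounds apply to all three algorithms of \cite{kkmm} named above. The difficulty in handling a general penalty is that its solution may be dense and may almost interpolate the data, so there is no active set to condition on. We instead compare the dual program with a second program, in which the true neighbors' correlations with the residual are replaced by a multiple of the residual's norm (Lemma~\ref{lem:compare}).

\paragraph{Matching upper bounds.} The regression bound of \cite{kkmm} therefore cannot be improved within this class. Its structure learning bounds can, down to our lower bound.

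\begin{theorem}[Informal version of Theorems~\ref{thm:hybrid} and~\ref{thm:greedy}]
A penalized form of \textsc{HybridMB} learns every $\kappa$-nondegenerate walk-summable GGM from $O(\kappa^{-4}\log n)$ samples. For bounded $d$, it finds each edge from at least one end with $O(\kappa^{-3}\log n)$ samples. \textsc{GreedyAndPrune} learns the graph from $O(\kappa^{-4}\log(2d)\log n)$ samples.
\end{theorem}

Finally, \cite{kkmm} asked whether nondegeneracy bounds the submodularity ratio of the conditional variance from below. Appendix~\ref{app:ratio} shows that the ratio can be $2^{-\Omega(n)}$ on a $\frac13$-nondegenerate walk-summable cycle.

\subsection{Further Discussion}

Correlated pairs of covariates are a known source of trouble for the Lasso \cite{cp}, and lower bounds of order $m^{-1/2}$ on its risk appear in \cite{fs,dhl}. The closest earlier lower bound is that of Zhang, Wainwright and Jordan \cite{zwj}. They use a fixed design of nearly parallel pairs to prove an $m^{-1/2}$ bound for coordinate-separable penalties. Their penalties may be nonconvex or weighted, while ours need not be separable and may follow greedy rounds, so the classes are incomparable. Our bound has the sharp dependence on $d$ and $\log n$ subject to the joint law being walk-summable. The three-node model in Theorem~\ref{thm:structure} is essentially the one used in \cite{kkmm} to refute weak supermodularity. Barriers for general convex penalties were studied in \cite{cm}, for isotropic designs in the proportional regime.

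Our Lasso analysis uses Maurey's sampling argument, as in \cite{fs,oliveira}. On the simplex, the penalty $|w|_1^2-\|\X w\|^2$ is the variance term of $Q$-aggregation \cite{drz}. What we add is its connection to the standardized Lasso and its bound in walk-summable models. The experiments in \cite{kkmm} show roughly linear sample growth for a Lasso implementation on a random walk. By Theorem~\ref{thm:lasso}, the exactly solved estimator with our tuning does not behave this way. We have not rerun those experiments.

We do not prove lower bounds against all polynomial-time algorithms. In particular, methods that adapt the features or their scales to correlations within the design \cite{feature,latents} lie outside our class. The examples of Section~\ref{sec:examples} become easy if differences of near-duplicate variables are added as features.

\section{Preliminaries}

\paragraph{Notation.} The letters $C,c$ denote positive absolute constants, and $n$ is assumed to exceed an absolute constant. We put $\epsilon=\sqrt{\log(n)/m}$. For a target node $i$ with neighborhood $\Nb$, write
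\[ Y=X_i=w\cdot X+\xi,\qquad w_k=-\Theta_{ik}/\Theta_{ii}\ \ (k\ne i),\qquad \sigma^2=\Var(\xi)=1/\Theta_{ii}. \]
Coefficient vectors are indexed by the nodes other than $i$, and $\xi$ is independent of those nodes. The \emph{excess risk} of $\hat w$ is $\|\hat w-w\|_\Sigma^2$, where $\|h\|_\Sigma^2=\Var(h\cdot X)$.

The data matrix $\X$ has columns $x_k\in\R^m$, and $y=x_i=\X w+\Xi$. On $\R^m$ we use the normalized inner product $\ip ab=a^Tb/m$ and its norm $\|\cdot\|$. The unnormalized $\ell_p$ norm is $|\cdot|_p$.

\paragraph{Concentration.} The following is Gaussian covariance concentration \cite[Theorem 4.6.1]{vershynin} in dimension $s+2$, with a union bound over sets.

\begin{fact}\label{fact:conc}
There is a constant $C_0\geq 1$ such that the following event $\mathcal E_i$ has probability at least $1-n^{-3}$. For every $1\le s\le\epsilon^{-2}$, and all $Z,Z'$ in the span of $w\cdot X$, $\xi$ and any $s$ coordinates of $X$, the sample vectors $z,z'$ satisfy
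\[ |\ip z{z'}-\E ZZ'|\le C_0\sqrt s\,\epsilon\,\sqrt{\E Z^2\,\E Z'^2}. \]
\end{fact}

In particular, suppose $C_0\sqrt s\,\epsilon\le1/3$ and $h$ is an $s$-sparse vector plus a multiple of $w$. Then on $\mathcal E_i$,
\begin{equation}\label{eq:conc}
\tfrac12\|h\|_\Sigma^2\le\|\X h\|^2\le2\|h\|_\Sigma^2,\qquad |\ip\Xi{\X h}|\le2C_0\sqrt s\,\epsilon\sigma\|\X h\|.
\end{equation}

\begin{defn}
A \emph{penalty} is a closed proper convex function $\Omega$, possibly taking the value $+\infty$. It is \emph{exchangeable} if it is invariant under permutations of coordinates, and \emph{symmetric} if it is also invariant under sign changes. The \emph{solution} for a response $y$ and columns $(u_k)$ is the minimizer $\hat v$ of
\[ \tfrac12\Big\|y-\sum_kv_ku_k\Big\|^2+\Omega(v) \]
with least Euclidean norm. We consider only programs that attain their minimum.
\end{defn}

The solution is the limit, as $j\to\infty$, of the solutions for the strongly convex penalties $\Omega+|v|_2^2/j$. Adding this term preserves exchangeability and symmetry. We will use the standard fact that subgradients of such functions are ordered like their arguments.

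\begin{lemma}\label{lem:order}
Let $\Omega$ be strongly convex and exchangeable. Let $\hat r=y-\sum_k\hat v_ku_k$ and $g_k=\ip{u_k}{\hat r}$. Then $g_k>g_l$ implies $\hat v_k\ge\hat v_l$. If $\Omega$ is symmetric, then $|g_k|>|g_l|$ implies $|\hat v_k|\ge|\hat v_l|$. If $\hat r=0$, all coordinates of $\hat v$ are equal.
\end{lemma}
\begin{proof}
We have $g\in\partial\Omega(\hat v)$, so $g\cdot\hat v\ge g\cdot v'$ whenever $\Omega(v')=\Omega(\hat v)$. Swapping coordinates $k,l$ gives $(g_k-g_l)(\hat v_k-\hat v_l)\ge0$. Swapping them and choosing their signs gives $(|g_k|-|g_l|)(|\hat v_k|-|\hat v_l|)\ge0$. If $\hat r=0$, then $\hat v$ is the unique minimizer of $\Omega$, so it is fixed by all permutations.
\end{proof}

\section{Second moments in walk-summable models}
\subsection{Background: diagonal dominance}

A symmetric matrix is \emph{SDD} if $\Theta_{kk}\ge\sum_{l\neq k}|\Theta_{kl}|$ for all $k$.

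\begin{fact}[{\cite[Section 3]{kkmm}}]\label{fact:sdd}
The variables of a walk-summable GGM can be rescaled so that $\Theta$ is SDD \cite{rtt}. In that scaling, every edge $kl$ satisfies
\[ \Var(X_k\mid X_l)\le1/|\Theta_{kl}|,\qquad \Var(X_k)\le\Var(X_l)+1/|\Theta_{kl}|. \]
If the model is also $\kappa$-nondegenerate, then $d\le\kappa^{-2}$.
\end{fact}

Conditioning preserves the SDD property. So in this scaling, for every edge $kl$ and every set $S$,
\begin{equation}\label{eq:edge}
\Var(X_k\mid X_S)\le\Var(X_l\mid X_S)+1/|\Theta_{kl}|.
\end{equation}
An SDD matrix satisfies $\Theta\preceq2\,\mathrm{diag}(\Theta)$. Inverting gives the following bound, which holds in every scaling:
\begin{equation}\label{eq:lower}
\sum_kh_k^2/\Theta_{kk}\le2\|h\|_\Sigma^2.
\end{equation}

\subsection{Key estimates}

The quantity that governs the standardized Lasso is
\[ V_i=\Big(\sum_k|w_k|\sqrt{\Sigma_{kk}}\Big)^2-\Var(w\cdot X). \]

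\begin{lemma}\label{lem:V}
In a walk-summable GGM, $\Theta_{ii}V_i\le d+1$ for every $i$, and $\sum_i\Theta_{ii}V_i\le n$.
\end{lemma}
\begin{proof}
The product $\Theta_{ii}V_i$ is scale invariant, so let $\Theta$ be SDD. Then $|w|_1\le1$. By Cauchy--Schwarz and $\Var(w\cdot X)=\Sigma_{ii}-\sigma^2$,
\[ \Theta_{ii}V_i\le\sum_{k\ne i}|\Theta_{ik}|\Sigma_{kk}-\Theta_{ii}\Sigma_{ii}+1. \]
Substituting $\Sigma_{kk}\le\Sigma_{ii}+1/|\Theta_{ik}|$ proves the first claim. If we sum over $i$ instead, each $\Sigma_{kk}$ has a nonpositive coefficient, which proves the second.
\end{proof}

The next lemma is an $\ell_2$ form of the $\ell_1$ estimate in \cite{kkmm}. It is what removes the factor $d$.

\begin{lemma}\label{lem:l2}
In a walk-summable GGM, let $j\neq i$ satisfy $\Var(Y\mid X_j)\le2\min_{l\ne i}\Var(Y\mid X_l)$. Put $\omega_k^2=\Var(X_k\mid X_j)$. Then $\sum_kw_k^2\omega_k^2\le3\sigma^2$. If the model is $\kappa$-nondegenerate, then for all $h$,
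\[ \sum_{k\in\Nb}\omega_k|h_k|\le\sqrt6\,\|h\|_\Sigma/\kappa. \]
\end{lemma}
\begin{proof}
Again let $\Theta$ be SDD. For $k\in\Nb$, Fact~\ref{fact:sdd} and \eqref{eq:edge} give
\begin{equation}\label{eq:omega}
\omega_k^2\le3/|\Theta_{ik}|=3\sigma^2/|w_k|.
\end{equation}
The first claim follows from $|w|_1\le1$. Nondegeneracy says that $\Theta_{kk}\le w_k^2/(\kappa\sigma)^2$ on $\Nb$, so $\sum_{k\in\Nb}\omega_k^2\Theta_{kk}\le3/\kappa^2$. Now use Cauchy--Schwarz and \eqref{eq:lower}.
\end{proof}

On $\mathcal E_i$, if $C_0\epsilon\le1/3$, the index $j$ minimizing $\min_a\|y-ax_j\|$ satisfies the hypothesis of this lemma.

\begin{lemma}\label{lem:threshold}
In a $\kappa$-nondegenerate walk-summable GGM, suppose the estimate $\hat w^{(i)}$ at each node $i$ has excess risk at most $\kappa^2/(36\Theta_{ii})$. Then $ik$ is an edge if and only if $|\hat w^{(i)}_k\hat w^{(k)}_i|\ge\kappa^2/4$.
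\end{lemma}
\begin{proof}
By \eqref{eq:lower}, $\hat w_k^{(i)}\sqrt{\Theta_{ii}/\Theta_{kk}}$ is within $\kappa/4$ of $-\Theta_{ik}/\sqrt{\Theta_{ii}\Theta_{kk}}$. So the product is at least $9\kappa^2/16$ on edges and at most $\kappa^2/16$ elsewhere.
\end{proof}

\section{A tree that defeats every exchangeable penalty}

\begin{example}[Graded binary tree]\label{ex:tree}
Take a complete binary tree of depth $H$, with root $o$ and $M=2^H$ leaves. Attach one more node $o'$ to $o$, so that $n=2M$. Let $t=M^{-2}$ and $s_h=t4^{h-H}$. All variables have variance one. The edges entering depth $h$ have correlation $e^{-s_h}$, and $oo'$ has correlation $e^{-s_0}$. Correlations multiply along paths.
\end{example}

A unit-variance tree model with edge correlations $\rho_e$ has $\Theta_{kl}=-\rho_{kl}/(1-\rho_{kl}^2)$ on edges and $\Theta_{kk}=1+\sum_{e\ni k}\rho_e^2/(1-\rho_e^2)$. Put $c_h=1/(2s_h)$. Up to factors $1+o(1)$, an edge of level $h$ has $|\Theta_{kl}|=c_h$, and the diagonal entries at its ends are at most $\frac32c_h$ and $6c_h$. So the model is attractive and $\frac14$-nondegenerate.

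\begin{theorem}\label{thm:tree}
In Example~\ref{ex:tree}, let $m\le cn$. With probability $1-e^{-cn}$, the following holds for all exchangeable penalties at once. If either end of $oo'$ is regressed on the other columns $x_k$, then at least $n/400$ leaves get a coefficient at least as large in absolute value as that of the other end.
\end{theorem}
\begin{proof}
Put $a_h=s_1+\dots+s_h\le\frac43s_h$. For a leaf $k$, write $X_k=e^{-a_H}X_o+\sqrt t\,Z_k$, and let $\Gamma$ be the covariance matrix of $(Z_k)$. We have $\Gamma_{kk}\ge1$. If the last common ancestor of $k$ and $l$ has depth $h$, then $0\le\Gamma_{kl}\le2a_h/t\le\frac83 4^{h-H}$. For each $k$ there are at most $2^{H-h}$ such $l$. Hence the row sums of $\Gamma$, and so its eigenvalues, are at most $6$.

We claim that for every $\theta\in\R^m$ with $|\theta|_2=1$, at least $M/200$ leaves have $z_k^T\theta>1$. Let $\psi(u)=\min(1,(u-1)_+)$ and $\Psi(\theta)=\sum_k\psi(z_k^T\theta)$. For fixed $\theta$, the vector $(z_k^T\theta)_k$ has law $N(0,\Gamma)$. So $\Psi(\theta)$ has mean at least $M/50$, and it is a $\sqrt{6M}$-Lipschitz function of a standard Gaussian vector. Thus $\Psi(\theta)\ge M/100$ except with probability $e^{-cM}$. Outside another event of that probability, the matrix $(z_k)$ has Euclidean operator norm at most $5\sqrt M$, which makes $\Psi$ a $5M$-Lipschitz function of $\theta$. A union bound over a $10^{-3}$-net of size $3000^m$ gives $\Psi\ge M/200$ on the whole sphere. This proves the claim.

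With probability $1-e^{-cM}$ we also have $|x_o|_2\le\sqrt M$ and $|x_{o'}-x_o|_2\le\sqrt{2s_0M}$. Each leaf in the claim then satisfies, for both $p\in\{o,o'\}$,
\[ x_k^T\theta-x_p^T\theta\ \ge\ \sqrt t-\tfrac43t\sqrt M-\sqrt{2s_0M}\ \ge\ M^{-1}-3M^{-3/2}>0. \]

Let $\Omega$ be strongly convex, and let $p$ be the end that is not the response. If $\hat r=0$, all coefficients are equal. Otherwise take $\theta=\pm\hat r/|\hat r|_2$. By Lemma~\ref{lem:order}, at least $M/200$ leaves have $\hat v_k\ge\hat v_p$, and at least $M/200$ have $\hat v_k\le\hat v_p$. One of the two groups has $|\hat v_k|\ge|\hat v_p|$. This conclusion is a closed condition on $\hat v$, so it passes to the limit for a general penalty.
\end{proof}

\section{Variables that hybrid procedures cannot find}\label{sec:hidden}
\subsection{Hybrid procedures}

For a subspace $L\subseteq\R^m$, let $P_L$ be the orthogonal projection onto $L^\perp$. Let $x_k^L=P_Lx_k/\|P_Lx_k\|$, or $0$ if $x_k\in L$.

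\algbox{A \emph{$T$-round hybrid procedure} for node $i$ starts with $y$ and no other column.
\begin{enumerate}
\item Repeat $T$ times: choose $L$ with $\dim L\le m/2$ and a nonzero $r\perp L$. Receive the $\lceil\sqrt n\rceil$ nodes $k\ne i$ with the largest $|\ip{x_k^L}r|$, together with their columns. Ties are broken by index.
\item Choose $L$ with $\dim L\le m/2$ and a symmetric penalty. Compute the solution $\hat v$ for the response $P_Ly$ and the columns $(x_k^L)_{k\neq i}$.
\item Output a vector $\hat w$ of one of two kinds.
\begin{enumerate}
\item It is supported on the received nodes and a set $\{k:|\hat v_k|>\theta\}$ of size less than $\sqrt n$.
\item For some scalar $\gamma$, it has $\hat w_k=\gamma\hat v_k/\|P_Lx_k\|$ whenever $x_k\notin L$.
\end{enumerate}
\end{enumerate}}

The choices in steps 1 and 2 may be randomized and may depend in any measurable way on what has been received. Step 3 may use all of the data.

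Forward selection takes $L$ to be the span of the selected columns and $r=P_Ly$. So \textsc{GreedyAndPrune} with $T\le m/2$ steps is a hybrid procedure, as are iterative hard thresholding and CoSaMP with normalized columns and sparsity below $\sqrt n/2$. The case $T=0$, $L=0$ is penalized regression on empirically standardized variables. In \textsc{WS-Regression}, $T=1$ and $L$ is spanned by the selected column; Remark~\ref{rem:split} deals with its sample splitting.

\begin{defn}
A node $a$ is \emph{missed} if it is never received, and at least $\sqrt n$ isolated nodes $k$ with $x_k\notin L$ have $|\hat v_k|\ge|\hat v_a|$ in step 2.
\end{defn}

An output of kind (a) vanishes on every missed node.

\subsection{A comparison lemma for symmetric penalties}

Let $\Omega$ be symmetric and strongly convex. Its conjugate $\Omega^*$ is finite, convex and symmetric, and hence nondecreasing in the absolute value of each coordinate. By the optimality conditions, the residual $\hat r$ of the solution is the unique minimizer of
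\[ G(r)=\tfrac12\|y-r\|^2+\Omega^*\big((\ip{u_k}r)_k\big). \]
Fix $\tau>0$, a nonempty index set $A$, and $J\subseteq A$ with $|J|=\lceil|A|/2\rceil$. Let $\mathbf 1_J\in\R^A$ be the indicator of $J$, and define
\[ F(r)=\tfrac12\|y-r\|^2+\Omega^*\big((\ip{u_k}r)_{k\notin A},\ \tau\|r\|\mathbf 1_J\big). \]
By the monotonicity of $\Omega^*$, this function is strongly convex. Its minimizer $r^\circ$ does not depend on the columns in $A$.

\begin{lemma}\label{lem:compare}
Suppose $|\ip{u_a}{r^\circ}|\le\frac\tau2\|r^\circ\|$ for all $a\in A$. Then either $\hat r=0$, or more than half of the indices $a\in A$ have $|\ip{u_a}{\hat r}|<\tau\|\hat r\|$.
\end{lemma}
\begin{proof}
Suppose at least $|J|$ indices $a\in A$ have $|\ip{u_a}{\hat r}|\ge\tau\|\hat r\|$. Symmetry and monotonicity of $\Omega^*$ give $F(\hat r)\le G(\hat r)$.

Averaging $\tau\|r^\circ\|\mathbf 1_J$ over all permutations of $A$ does not increase $\Omega^*$. It produces a constant vector with entries at least $\frac\tau2\|r^\circ\|$. So the hypothesis and monotonicity give $G(r^\circ)\le F(r^\circ)$. Therefore
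\[ G(r^\circ)\le F(r^\circ)\le F(\hat r)\le G(\hat r), \]
which forces $\hat r=r^\circ$. Then $\tau\|\hat r\|\le\frac\tau2\|\hat r\|$, so $\hat r=0$.
\end{proof}

\subsection{Hidden sets are missed}

\begin{defn}
Suppose all variables other than $X_i$ have variance one. A set $A\not\ni i$ of non-isolated nodes is \emph{$\eta$-hidden} if $\Var(\E[X_a\mid X_{A^c}])\le\eta^2$ for each $a\in A$.
\end{defn}

This condition concerns the members of $A$ one at a time. A linear combination of them may be much more strongly correlated with $X_i$.

\begin{theorem}\label{thm:hidden}
Suppose at least $n/2$ nodes are isolated, $A$ is $(\epsilon/100)$-hidden, $C\log n\le m\le\sqrt n$, and $|A|,T\le n^c$. Then, with probability at least $1-n^{-c}$, any given $T$-round hybrid procedure misses more than half of $A$. On the same event, $\|x_k\|\le2$ for all $k\ne i$, and the subspace of step 2 satisfies $\|P_Lx_a\|\ge1/2$ for all $a\in A$.
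\end{theorem}
\begin{proof}
Put $\tau=\epsilon/4$. The bound $\|x_k\|\le2$ is $\chi^2$ concentration.

\emph{Isolated nodes score highly in every direction.} Halfspaces in $\R^m$ have VC dimension $m+1$. So the empirical distribution of the isolated columns approximates the Gaussian measure of all halfspaces, with expected uniform error $O(\sqrt{m/n})=O(n^{-1/4})$ \cite[Theorem 8.3.23]{vershynin}. By Markov's inequality, this error is at most $n^{-1/5}$ except with probability $O(n^{-1/20})$. A standard Gaussian exceeds $\frac12\sqrt{\log n}$ with probability at least $n^{-1/7}$. Hence, simultaneously for all $L$ and all nonzero $r\perp L$, at least $\lceil\sqrt n\rceil$ isolated nodes satisfy
\begin{equation}\label{eq:decoy}
|\ip{x_k^L}r|\ge|\ip{x_k}r|/\|x_k\|\ge\tau\|r\|.
\end{equation}

\emph{Hidden nodes do not.} Let $\mathcal F$ be generated by the columns outside $A$, including $y$, and by the procedure's randomness. Put $\eta=\epsilon/100$. For $a\in A$ write $x_a=\mu_a+z_a$, where $\mu_a=\E[x_a\mid\mathcal F]$. The vector $z_a$ is independent of $\mathcal F$ and has i.i.d.\ Gaussian entries with variance in $[1-\eta^2,1]$.

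Fix any $\mathcal F$-measurable pair $(L,r)$ with $\dim L\le m/2$ and $r\perp L$. Except with probability $2e^{-cm}+2e^{-m\eta^2/2}$, we have $\|\mu_a\|\le2\eta$, $\|P_Lz_a\|\ge0.6$ and $|\ip{z_a}r|\le\eta\|r\|$. These imply
\begin{equation}\label{eq:small}
\|P_Lx_a\|\ge\tfrac12,\qquad|\ip{x_a^L}r|\le6\eta\|r\|\le\tfrac\tau2\|r\|.
\end{equation}
Since $m\eta^2=10^{-4}\log n$, we can afford a union bound over $A$ and over $T+1$ such pairs.

\emph{Step 1.} Consider a modified run in which the nodes of $A$ are left out of every ranking. All its choices are $\mathcal F$-measurable, so we may assume \eqref{eq:small} for each of its queries. By \eqref{eq:decoy}, putting $A$ back changes none of the answers. By induction the actual run equals the modified one. So no node of $A$ is received, and we may use the $\mathcal F$-measurable $L$ and $\Omega$ of the modified run in step 2.

\emph{Step 2.} First let $\Omega$ be strongly convex. Apply Lemma~\ref{lem:compare} in the space $L^\perp$, with columns $x_k^L$. The vector $r^\circ$ is $\mathcal F$-measurable, so \eqref{eq:small} supplies the hypothesis. If $\hat r\ne0$, more than half of $A$ has $|\ip{x_a^L}{\hat r}|<\tau\|\hat r\|$. These nodes are missed, by \eqref{eq:decoy} and Lemma~\ref{lem:order}. If $\hat r=0$, all coefficients are equal, and \eqref{eq:decoy} still provides $\sqrt n$ isolated columns outside $L$.

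For a general penalty, apply this to $\Omega+|v|_2^2/j$ for each $j$. By Fatou's lemma, the conclusion holds for infinitely many $j$ with probability at least $1-n^{-c}$. It is a closed condition, so it then holds for the limit $\hat v$.
\end{proof}

\begin{remark}[Tuning and sample splitting]\label{rem:split}
By a union bound, the theorem survives choosing among $n^{c/2}$ procedures by any rule, such as cross-validation over a grid.

\textsc{WS-Regression} computes its greedy index $j$, its column scales and its $O(\log 2d)$ candidate radii from a separate sample. The theorem applied to that sample gives $j\notin A$, with scales at least $1/2$ on $A$ and at most $2$ on isolated nodes. Condition on that sample and add it to $\mathcal F$. The proof above uses nothing else about the scales, so it applies unchanged.
\end{remark}

\section{Lower bounds in walk-summable models}\label{sec:examples}
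\subsection{Sparse regression}

\begin{example}[Near-duplicate pairs]\label{ex:pairs}
Let $d$ be even, $\delta^2\le1/20$ and $\beta=1/10$. With $U_t,D_t,\xi$ independent standard Gaussians, set
\[ X_{t,\pm}=\sqrt{1-\delta^2}\,U_t\pm\delta D_t\quad(1\le t\le d/2),\qquad Y=\frac\beta{\sqrt d}\sum_t(X_{t,+}-X_{t,-})+\xi. \]
All other nodes are isolated standard Gaussians. Let $A$ be the set of paired nodes.
\end{example}

\begin{lemma}\label{lem:pairs}
This model is walk-summable and has maximum degree $d$. The set $A$ is $\frac{\delta^2}{5\sqrt d}$-hidden.
\end{lemma}
\begin{proof}
The covariance matrix of a pair has eigenvalues $2\delta^2$ and $2-2\delta^2$, and its off-diagonal entry is positive. So, listing $Y$ first,
\[ \Theta=\Theta_0+B,\qquad B=\begin{pmatrix}0&-w^T\\-w&ww^T\end{pmatrix}, \]
where $\Theta_0\succeq I/2$ has nonpositive off-diagonal entries. Since $|w|_2=\beta$, the entrywise absolute value $|B|$ has operator norm at most $\beta+\beta^2$. For $z\neq0$,
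\[ z^T\overline\Theta z\ge|z|^T\overline\Theta|z|\ge|z|^T(\Theta_0-|B|)|z|>0. \]
The component of $Y$ has $d+1$ nodes. Finally, $|\Cov(X_a,Y)|=2\delta^2\beta/\sqrt d$ for $a\in A$, and $\Var(Y)\ge1$.
\end{proof}

\begin{theorem}\label{thm:slow}
Let $d\le n^c$ be even and $Cd\log n\le m\le\sqrt n$. There is a walk-summable GGM of maximum degree $d$, and a node of it, at which each $n^c$-round hybrid procedure has
\[ \|\hat w-w\|_\Sigma^2\ge c\,\sigma^2\sqrt{d\log(n)/m} \]
with probability at least $1-n^{-c}$.
\end{theorem}
\begin{proof}
Use Example~\ref{ex:pairs} with $\delta^2=\sqrt d\,\epsilon/20$. Here $\sigma=1$, and $A$ is $(\epsilon/100)$-hidden. By Theorem~\ref{thm:hidden}, more than $d/2$ nodes of $A$ are missed. Note that
\[ \|\hat w-w\|_\Sigma^2\ge2\delta^2|\hat w_A-w_A|_2^2+|\hat w_{A^c}|_2^2. \]
If every missed $a\in A$ has $|\hat w_a|\le\beta/(2\sqrt d)$, the first term is at least $\delta^2\beta^2/4$. Otherwise the output is of kind (b), and some missed $a$ violates this bound. The norm bounds in Theorem~\ref{thm:hidden} then give $\sqrt n\ge d$ isolated nodes with $|\hat w_k|\ge|\hat w_a|/4$. So the second term is at least $\beta^2/64\ge\delta^2\beta^2/4$.
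\end{proof}

\subsection{Structure learning}

\begin{theorem}\label{thm:structure}
Let $\kappa\le1/50$ and $C\log n\le m\le\sqrt n$. There are two $\kappa$-nondegenerate walk-summable GGMs on which $n^c$-round hybrid procedures behave as follows, with probability at least $1-n^{-c}$.
\begin{enumerate}
\item The first has maximum degree two. If $m\le c\kappa^{-4}\log n$, then both neighbors of a certain node are missed.
\item The second has maximum degree three. If $m\le c\kappa^{-3}\log n$, then four of its edges are missed from both ends.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), use Example~\ref{ex:pairs} with $d=2$ and $\delta=10\kappa$. Let $A=\{a,b\}$. Then $\Theta_{ii}=1$, $|\Theta_{ia}|=\beta/\sqrt2$, and
\[ \Theta_{aa}=\frac1{4\delta^2(1-\delta^2)}+\frac{\beta^2}2\le\frac1{2\delta^2},\qquad|\Theta_{ab}|\ge(1-2\delta^2)\Theta_{aa}. \]
So every edge has strength at least $\beta\delta=\kappa$. The set $A$ is $15\kappa^2$-hidden, and $15\kappa^2\le\epsilon/100$ in the stated range. Apply Theorem~\ref{thm:hidden}, noting that more than half of $A$ is all of $A$.

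For (2), put $\rho=2\kappa$ and $X_{t,\pm}=\sqrt{1-\rho}\,U_t\pm\sqrt\rho\,D_t$ for $t=1,2$. Here $U_1,U_2,D_1,D_2$ are jointly Gaussian with unit variances, and their only nonzero correlation is $\Cov(D_1,D_2)=\rho$. All other nodes are isolated. Let
\[ p=\frac1{4(1-\rho)},\qquad q=\frac1{4\rho(1-\rho^2)}. \]
On the four nodes, $\Theta$ has diagonal entries $q+p$, entries $p-q$ within a pair, and entries $\pm\rho q$ across the pairs. Since $\rho q<p\le q/3$, it is strictly diagonally dominant, and hence walk-summable. Every edge has strength at least $\rho/2=\kappa$.

The conditional mean of $X_{2,\pm}$ given the first pair is $\pm\rho^{3/2}D_1$, and symmetrically. So each pair is $3\kappa^{3/2}$-hidden. Apply Theorem~\ref{thm:hidden} at each of the four nodes, with $A$ the opposite pair.
\end{proof}

\section{Matching upper bounds}
\subsection{The Lasso with no greedy step}

\algbox{Algorithm \textsc{StandardLasso}$(i,\alpha)$:
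\begin{enumerate}
\item Put $W(v)=\sum_k|v_k|\,\|x_k\|$, and let $\hat v$ minimize $\|y-\X v\|^2+\frac\alpha{1-\alpha}W(v)^2$.
\item Return $\hat w=\hat v/(1-\alpha)$.
\end{enumerate}}

Squaring the norm only changes how the tuning parameter is specified. The same $\hat v$ is optimal for the ordinary penalty $\lambda W(v)$ with $\lambda=\frac{2\alpha}{1-\alpha}W(\hat v)$.

\begin{theorem}\label{thm:lasso}
For any GGM and any $\alpha\in[18C_0^2\epsilon^2,1/2]$, on the event $\mathcal E_i$,
\begin{equation}\label{eq:lasso}
\|\hat w-w\|_\Sigma^2+\|\X(\hat w-w)\|^2\le C\big(\alpha V_i+\sigma^2\epsilon^2/\alpha\big).
\end{equation}
For a walk-summable GGM, the following therefore hold with probability at least $1-n^{-2}$.
\begin{enumerate}
\item If $m\ge Cd\log n$ and $\alpha=\epsilon/\sqrt d$, every node has excess risk $O(\sigma^2\sqrt{d\log(n)/m})$. If the model is $\kappa$-nondegenerate and $m\ge Cd\kappa^{-4}\log n$, the test of Lemma~\ref{lem:threshold} recovers the graph.
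\item If $m\ge C\log n$ and $\alpha=\epsilon$, the average over nodes of $\|\hat w-w\|_\Sigma^2/\sigma^2$ is $O(\sqrt{\log(n)/m})$, whatever the degrees are.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\hat V(u)=W(u)^2-\|\X u\|^2\ge0$. Substituting $v=(1-\alpha)u$ turns the objective into
\[ \alpha\|y\|^2+(1-\alpha)\big(\|y-\X u\|^2+\alpha\hat V(u)\big). \]
So, with $\hat\Delta=\|\X(\hat w-w)\|$,
\begin{equation}\label{eq:basic}
\hat\Delta^2+\alpha\hat V(\hat w)\le\alpha\hat V(w)+2\ip\Xi{\X(\hat w-w)}.
\end{equation}

To bound the first term on the right, use $\|a\|\|b\|-\ip ab=\inf_{t>0}\frac12\|ta-b/t\|^2$. It gives
\[ \hat V(w)=\sum_{k,l}\ \inf_{t>0}\tfrac12\|tw_kx_k-w_lx_l/t\|^2. \]
The same formula with population norms gives $V_i$. Each summand involves only two variables, so \eqref{eq:conc} yields $\hat V(w)\le2V_i$. This is the step that needs the sample standard deviations.

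For the noise term, let $U$ equal $W(\hat w)\,\mathrm{sign}(\hat w_k)e_k/\|x_k\|$ with probability $|\hat w_k|\|x_k\|/W(\hat w)$, or $U=0$ if $\hat w=0$. Then $U$ is $1$-sparse, $\E_UU=\hat w$, and $\E_U\|\X(U-\hat w)\|^2=\hat V(\hat w)$. Apply \eqref{eq:conc} to $U-w$ and average:
\[ 2\ip\Xi{\X(\hat w-w)}\le4C_0\epsilon\sigma\sqrt{\hat\Delta^2+\hat V(\hat w)}\le\tfrac\alpha2\big(\hat\Delta^2+\hat V(\hat w)\big)+8C_0^2\sigma^2\epsilon^2/\alpha. \]
Thus \eqref{eq:basic} gives $\hat\Delta^2+\alpha\hat V(\hat w)\le4\alpha V_i+16C_0^2\sigma^2\epsilon^2/\alpha$.

Now let $\bar U$ be the mean of $K=\lceil1/\alpha\rceil$ independent copies of $U$. Since $C_0\sqrt K\epsilon\le1/3$, Jensen's inequality and \eqref{eq:conc} give
\[ \|\hat w-w\|_\Sigma^2\le\E\|\bar U-w\|_\Sigma^2\le2\,\E\|\X(\bar U-w)\|^2=2\big(\hat\Delta^2+\hat V(\hat w)/K\big). \]
This proves \eqref{eq:lasso}. Claims (1) and (2) follow from Lemmas~\ref{lem:V} and~\ref{lem:threshold}.
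\end{proof}

\subsection{One greedy step and the Lasso}

\algbox{Algorithm \textsc{PenalizedHybrid}$(i,d)$:
\begin{enumerate}
\item Run \textsc{StandardLasso}$(i,\epsilon/\sqrt d)$, with output $\tilde w$. Let $\hat\sigma$ be a power of two within a factor $\sqrt2$ of $\|y-\X\tilde w\|$. Set $\lambda=12C_0\hat\sigma\epsilon$.
\item Choose $j\ne i$ to minimize $\min_a\|y-ax_j\|$. Let $P$ project onto $x_j^\perp$, and put $|v|_*=\sum_k|v_k|\,\|Px_k\|$.
\item Return a minimizer $\hat w$ of $\frac12\|y-\X v\|^2+\lambda|v|_*$.
\end{enumerate}}

We say that it \emph{selects} $k$ if $k=j$ or $\hat w_k\ne0$. If $m\ge Cd\log n$, then Theorem~\ref{thm:lasso} gives $\hat\sigma\in[\sigma/2,2\sigma]$ on $\mathcal E_i$. So $\lambda$ has at most three possible values there, and by Remark~\ref{rem:split} our lower bounds apply to this algorithm too.

\begin{theorem}\label{thm:hybrid}
Fix a $\kappa$-nondegenerate walk-summable GGM and let $m\ge C\kappa^{-2}\log n$. With probability at least $1-n^{-2}$:
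\begin{enumerate}
\item Every node has excess risk $O(\sigma^2\log(n)/(\kappa^2m))$. Hence the test of Lemma~\ref{lem:threshold} recovers the graph if $m\ge C\kappa^{-4}\log n$.
\item If $m\ge Cd^2\kappa^{-3}\log n$, every edge is selected from at least one end.
\end{enumerate}
\end{theorem}
\begin{proof}
Work on $\mathcal E_i$, and recall that $d\le\kappa^{-2}$. Put $h=\hat w-w$, $\Delta=\|h\|_\Sigma$ and $\hat\Delta=\|\X h\|$. With $\omega_k$ as in Lemma~\ref{lem:l2}, \eqref{eq:conc} gives
\[ \tfrac12\omega_k^2\le\|Px_k\|^2\le2\omega_k^2,\qquad|\ip\Xi{Px_k}|\le\tfrac\lambda2\|Px_k\|,\qquad|\ip\Xi{x_j}|\le\tfrac\lambda2\|x_j\|. \]
Write $\X h=\sum_kh_kPx_k+\gamma x_j$. Since $\|\gamma x_j\|\le\hat\Delta$, we get $\ip\Xi{\X h}\le\frac\lambda2(|h|_*+\hat\Delta)$. Also $|w|_*-|\hat w|_*\le2\min(|h_\Nb|_*,|w|_*)-|h|_*$. Comparing the objective at $\hat w$ and at $w$, and using $2\lambda\hat\Delta\le\lambda^2+\hat\Delta^2$, yields
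\begin{equation}\label{eq:cone}
\tfrac12\hat\Delta^2+\lambda|h|_*\le\tfrac12\lambda^2+4\lambda\min(|h_\Nb|_*,|w|_*).
\end{equation}

(1) Lemma~\ref{lem:l2} gives $|h_\Nb|_*\le4\Delta/\kappa$. We may assume $\Delta\ge\lambda$. Then \eqref{eq:cone} gives $\hat\Delta^2\le34\lambda\Delta/\kappa$ and $|h|_*\le17\Delta/\kappa$.

Sample $K$ terms of $\sum_kh_kPx_k$ with probabilities proportional to their norms, as in Theorem~\ref{thm:lasso}, and add $\gamma x_j$. This gives a random $(K+1)$-sparse coefficient vector $\bar U$ with mean $h$ and $\E\|\X\bar U\|^2\le\hat\Delta^2+|h|_*^2/K$. For $K=\lceil1200/\kappa^2\rceil$, \eqref{eq:conc} gives
\[ \Delta^2\le2\hat\Delta^2+2|h|_*^2/K\le68\lambda\Delta/\kappa+\Delta^2/2. \]
So $\Delta\le136\lambda/\kappa=O(\sigma\epsilon/\kappa)$.

(2) Use the SDD scaling for the analysis; the estimates above do not depend on the scaling. Given an edge, name its ends so that $\Theta_{kk}\le\Theta_{ii}$, and normalize $\Theta_{ii}=1$. We show that $i$ selects $k$, and we may assume $k\ne j$.

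Let $\Sigma'$ be the covariance of $(X_l)_{l\ne i,j}$ given $X_j$. Its inverse has entries $\Theta'_{kl}=\Theta_{kl}-w_kw_l$. Optimality gives $|\ip{Px_l}{\Xi-\X h}|\le\lambda\|Px_l\|$, and hence
\[ \Big|\sum_{l'}h_{l'}\ip{Px_l}{Px_{l'}}\Big|\le C\epsilon\,\omega_l. \]
Fact~\ref{fact:conc} with $s=3$ shows that $\|P(ax_l+bx_{l'})\|^2=(1\pm C\epsilon)\Var(aX_l+bX_{l'}\mid X_j)$. By polarization, $|\ip{Px_l}{Px_{l'}}-\Sigma'_{ll'}|\le C\epsilon\,\omega_l\omega_{l'}$. Lemma~\ref{lem:l2} gives $\sum_l|w_l|\omega_l\le\sqrt{3d}$, so $|h|_*\le C\sqrt d$ by \eqref{eq:cone}. Together these show that $|(\Sigma'h)_l|\le C\epsilon\sqrt d\,\omega_l$ for all $l\ne i,j$.

By \eqref{eq:edge}, $\omega_l\le\omega_k+|\Theta_{kl}|^{-1/2}$ for each neighbor $l$ of $k$. Diagonal dominance now gives
\[ |h_k|\le C\epsilon\sqrt d\sum_l|\Theta'_{kl}|\omega_l\le C\epsilon\sqrt d\,\big(2\Theta_{kk}\omega_k+\sqrt{d\Theta_{kk}}+|w_k|\sqrt{3d}\big). \]
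Divide by $|w_k|\ge\kappa\sqrt{\Theta_{kk}}$, and use \eqref{eq:omega} and $\Theta_{kk}\le1$:
\[ |h_k|/|w_k|\le C\epsilon\sqrt d\,\big(\Theta_{kk}^{1/4}\kappa^{-3/2}+\sqrt d/\kappa\big)\le C\epsilon d\kappa^{-3/2}<1. \]
Hence $\hat w_k\ne0$.
\end{proof}

\subsection{Greedy selection}

For a set $S$ of nodes, let $P_S$ project onto the orthogonal complement of its columns, and let $R(S)=\|P_Sy\|^2$. Starting from the empty set, \textsc{GreedyAndPrune} \cite{kkmm} adds the node that lowers $R$ the most. It does so $T$ times, or until no node is left, and reaches a set $S_T$. It then passes through this set once, deleting each node whose removal from the current set raises $R$ by less than $\nu R(S_T)$.

\begin{theorem}\label{thm:greedy}
Fix a $\kappa$-nondegenerate walk-summable GGM. Take $T=\lceil300\kappa^{-2}\log(16d)\rceil$ and $\nu=\kappa^2/32$. If $m\ge C\kappa^{-4}\log(2d)\log n$, then \textsc{GreedyAndPrune} recovers all neighborhoods with probability at least $1-n^{-2}$.
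\end{theorem}
\begin{proof}
Work on $\mathcal E_i$ with $\sigma=1$. We have $\zeta:=C_0\sqrt{T+1}\,\epsilon\le\kappa/32$. For $|S|\le T$, put
\[ q=|\Nb\setminus S|,\qquad b=\|P_S\X w\|^2,\qquad e(S)=R(S)-\|\Xi\|^2. \]
Then $e(S)=b+2\ip{P_S\X w}\Xi-\|(I-P_S)\Xi\|^2$. By \eqref{eq:conc},
\[ |\ip{P_S\X w}\Xi|\le2\zeta\sqrt b,\qquad\|(I-P_S)\Xi\|\le2\zeta. \]
If $q=0$, it follows that $-\kappa^2/256\le e(S)\le0$. If $q\ge1$, then \eqref{eq:conc}, \eqref{eq:lower} and nondegeneracy give $b\ge q\kappa^2/4$. Consequently
\[ \kappa^2/8\le b/2\le e(S)\le2b,\qquad\sum_{k\in\Nb\setminus S}w_k\ip{P_Sx_k}y=\ip{P_S\X w}y\ge b/2. \]

After the first step, Lemma~\ref{lem:l2} gives $\sum_{k\in\Nb\setminus S}|w_k|\|P_Sx_k\|\le\sqrt{6q}$. Adding $k$ lowers $e$ by $\ip{P_Sx_k}y^2/\|P_Sx_k\|^2$. So while $q\ge1$, each further step lowers $e$ by at least
\[ \frac{b^2}{24q}\ge\max\Big(\frac{e^2}{96d},\ \frac{\kappa^2e}{192}\Big). \]

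Suppose $S_T\not\supseteq\Nb$, so that $e\ge\kappa^2/8$ throughout. By the first bound, $1/e$ grows by at least $1/(96d)$ per step. Thus $e\le d\kappa^2$ after $1+\lceil96/\kappa^2\rceil$ steps. By the second bound, $e\le\kappa^2/16$ after $\lceil192\kappa^{-2}\log(16d)\rceil$ more. The total is at most $T$, which is a contradiction. So $S_T\supseteq\Nb$.

The pruning threshold $\nu R(S_T)$ lies in $[\kappa^2/64,\kappa^2/16]$. From any superset of $\Nb$, deleting a non-neighbor raises $R$ by at most $\kappa^2/256$, and deleting a neighbor raises it by at least $\kappa^2/8$. So pruning leaves exactly $\Nb$.
\end{proof}

\appendix
\section{A cycle with exponentially small submodularity ratio}\label{app:ratio}

Let $f(S)=\Var(Y)-\Var(Y\mid X_S)$. Its submodularity ratio \cite{dk} at sparsity two is at most $(f(\{a\})+f(\{b\}))/f(\{a,b\})$, for any nodes $a,b$ with $f(\{a,b\})>0$.

\begin{example}
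On the $n=2H+1$ variables $Y,a_1,\dots,a_H,b_1,\dots,b_H$, let $\Theta$ be the matrix of the quadratic form
\[ Y^2+(Y-a_1)^2+(Y+b_1)^2+\sum_{h=1}^{H-1}2^h\big[(a_h-a_{h+1})^2+(b_h-b_{h+1})^2\big]+2^H(a_H-b_H)^2. \]
The graph is a cycle. The matrix $\overline\Theta$ is its weighted Laplacian with one diagonal entry increased, so the model is walk-summable. The edge strengths are $\frac13$, $\frac{\sqrt2}3$ and $\frac23$.

In the variables $U_h=(a_h+b_h)/2$ and $D_h=(a_h-b_h)/2$, the form splits as
\[ \Big[2U_1^2+\sum_h2^{h+1}(U_h-U_{h+1})^2\Big]+\Big[Y^2+2(Y-D_1)^2+\sum_h2^{h+1}(D_h-D_{h+1})^2+2^{H+2}D_H^2\Big]. \]
So $U$ is independent of $(Y,D)$, with $\Var(U_H)\ge\frac12$ and $v:=\Var(D_H)\le2^{-H-2}$. The second bracket describes a connected attractive path, so $g:=\Cov(Y,D_H)>0$. Therefore $f(\{a_H,b_H\})=g^2/v$, while $f(\{a_H\})=f(\{b_H\})\le2g^2$. The submodularity ratio is at most $4v\le2^{-(n-1)/2}$.
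\end{example}

\end{document}
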